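# When Can Galerkin's Method Calculate the Best Approximate Solution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded linear operator on a separable complex Hilbert space, not necessarily with closed range. This paper studies Galerkin's method for $Ax=b$, with orthogonal projections and equal trial and test spaces, when the spaces may be chosen to suit $A$. Some choice gives convergence to the best approximate solution, whenever that solution exists, if and only if zero is interior to the essential numerical range of $A$ or a number $\delta$, defined through the Fredholm index, is less than one. For injective $A$ and nonsingular approximate equations, the smallest asymptotic quasi-optimality constant is $(1-\delta^2)^{-1/2}$ if $\delta<1$, and is infinite otherwise. In particular, every injective compact operator has an orthonormal basis in which the constant tends to one, while for Hardy's averaging operator every choice of spaces fails. The main tools are a dimension-free lemma on matrices and a multiplicative form of the Apostol–Foiaş–Voiculescu theorem.

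**1. Introduction.** Consider the equation

$$Ax=b, \tag{1}$$

where $A$ is a bounded linear operator on a separable, infinite dimensional, complex Hilbert space $H$. For $b\in R(A)+R(A)^\perp$ it has a *best approximate solution* $x^*=A^+b$, the least squares solution of smallest norm. Galerkin's method takes a finite dimensional subspace $X$, with orthogonal projection $P_X$, and replaces (1) by

$$A_X\bar x=P_Xb,\qquad A_X=P_XA|_X. \tag{2}$$

The best approximate solution of (2) is $\bar x^*=A_X^+P_Xb$. We call a sequence $\{X_n\}$ of such subspaces a *scheme* if $P_{X_n}\to I$ strongly. The scheme is *convergent* if $\bar x_n^*\to x^*$ for every $b\in R(A)+R(A)^\perp$.

Wolkowicz and Zlobec [17, Section 6] gave a method of this kind for certain operators with closed range on Banach spaces. It requires a proper splitting $A=M+N$, with $N$ compact, and then a basis whose initial spans are invariant under $M^+$ and whose projections commute with the projection onto $R(A)$. Whether a suitable basis exists is left to the user. This suggests two problems, which we consider in Hilbert space with no assumption on the range:

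(i) Find all operators for which a convergent scheme exists.

(ii) For injective $A$ and nonsingular equations (2), find how small the constants $\kappa_n$ can eventually be made in the estimate

$$\|x^*-\bar x_n^*\|\le\kappa_n\operatorname{dist}(x^*,X_n),\qquad b\in R(A). \tag{3}$$

Both answers involve the number

$$\delta=\sup\{m(I-zA^*):\ z\in\mathbb C,\ I-zA^*\text{ is semi-Fredholm of negative index}\}, \tag{4}$$

where $m$ is the essential minimum modulus and the supremum of the empty set is zero. A convergent scheme exists if and only if $\delta<1$ or zero is interior to the essential numerical range of $A$ (Theorem 4). The commutation condition of [17] can then always be met. In problem (ii) the best limit of $\kappa_n$ is $(1-\delta^2)^{-1/2}$ when $\delta<1$, and an orthonormal basis attains it. When $\delta\ge1$, necessarily $\kappa_n\to\infty$ (Theorem 3).

For invertible operators, the role of the basis was studied by Gohberg and Fel'dman [10, Chapter II] and Markus [15], and we claim no novelty for the mere existence of a convergent scheme in that case. The invertible operators for which every scheme is stable are the compact perturbations of coercive operators; see [15], Arendt, Chalendar and Eymard [2], and Chandler-Wilde and Spence [4]. The existence theorem in [2, Section 3] treats well-posed problems and chooses the trial and test spaces independently. For ill-posed problems, Du [7] and Kindermann [14] give criteria for the convergence of a given scheme, and Seidman [16] showed that the related least squares method can diverge in a particular basis. To our knowledge, neither the classification in (i) nor the constant in (ii) was known, the latter even for invertible $A$.

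Section 2 collects preliminaries, and Section 3 proves the lower bound. The constructions start from the theorem of Apostol, Foiaş and Voiculescu [1], which supplies subspaces that are invariant up to a small absolute error. An ill-posed equation requires a small relative error. Section 4 passes from one to the other. Problem (ii) is solved in Section 5 and problem (i) in Section 6.

**2. Galerkin Constants and the Fredholm Index.** We write

$$T=A^*,\qquad V=N(T)=R(A)^\perp,\qquad U=N(A)=R(T)^\perp .$$

Further, $P_X^\perp=I-P_X$, $T_X=P_XT|_X$ is the *compression* of $T$ to $X$, $\|\cdot\|_e$ is the essential norm, and $uv^*$ is the operator $x\mapsto(x,v)u$.

The *essential minimum modulus* $m(B)$ is the infimum of $\liminf\|Bx_n\|$ over weakly null sequences of unit vectors. It is positive exactly when $R(B)$ is closed and $\dim N(B)<\infty$. Then $\operatorname{ind}B=\dim N(B)-\dim N(B^*)$ is defined, possibly as $-\infty$, and

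$$\|K\|_e<m(B)\quad\text{implies}\quad m(B+K)>0,\quad \operatorname{ind}(B+K)=\operatorname{ind}B. \tag{5}$$

Let $\Sigma(T)$ be the set of $z$ with $m(I-zT)>0$ and $\operatorname{ind}(I-zT)<0$. Let $d(T)$ be the supremum of $m(I-zT)$ on $\Sigma(T)$, so that $\delta=d(A^*)$. The number $d(T)$ is unchanged by compact perturbations, nonzero scalar factors, and compressions to closed subspaces of finite codimension.

We use three known results.

(I) An operator $S$ is *quasitriangular* [12] if, for every $\eta>0$, every finite dimensional subspace lies in a finite dimensional $Y$ with $\|P_Y^\perp SP_Y\|<\eta$. This holds if and only if no $S-\lambda I$ is semi-Fredholm of negative index [1], [6]. By (5), the condition is equivalent to $d(S)=0$.

(II) The *essential numerical range* $W_e(T)$ is the set of limits of $(Tx_n,x_n)$ along weakly null unit sequences. It is compact and convex [8]. Hence $0\notin\operatorname{int}W_e(T)$ exactly when $\operatorname{Re}(\omega T)$ is the sum of a positive and a compact operator for some $|\omega|=1$. We then call $T$, and also $A$, *essentially semidefinite*.

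(III) If $\mathcal R$ is the range of a bounded operator and is not closed in the separable Hilbert space containing it, then $\mathcal R\cap\Omega\mathcal R=\{0\}$ for some unitary $\Omega$ (von Neumann; see [9]).

For a finite dimensional $X$ put $\kappa(X)=\|A_X^+P_XA\|$. Taking adjoints shows that $\kappa(X)$ is the least constant in

$$\|Tx\|\le\kappa(X)\|T_Xx\|,\qquad x\in X\ominus N(T_X). \tag{6}$$

If $A$ is injective and $A_X$ is nonsingular, then $Q=A_X^{-1}P_XA$ is a projection onto $X$. Since $\|I-Q\|=\|Q\|$ for $X\ne\{0\}$ (see [18]), $\kappa(X)$ is then the best constant in (3).

Let $\sigma(X)=\|P_X^\perp P_{TX}\|$. By (6),

$$\kappa(X)\le(1-\sigma(X)^2)^{-1/2}\qquad\text{if }\sigma(X)<1. \tag{7}$$

If $W$ is invertible, then $X$ and $WX$ have equal dimensions, and so

$$\|P_X^\perp P_{WX}\|=\|P_{WX}^\perp P_X\|\le\|P_{WX}^\perp(W-I)\|. \tag{8}$$

We call $X$ *adapted* if $P_X$ commutes with $P_V$. This is the commutation condition of [17]. The following lemma is essentially known [7], [14].

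LEMMA 1. *If a scheme gives bounded sequences $\bar x^*_n$ for all $b\in R(A)$, then $\sup\kappa(X_n)<\infty$. A scheme of adapted subspaces with $\sup\kappa(X_n)<\infty$ is convergent.*

*Proof.* The first assertion is the Banach–Steinhaus theorem. For the second, put $Q_n=A_{X_n}^+P_{X_n}A$. It fixes the vectors $P_{X_n}TP_{X_n}y$, which tend to $Ty$. Hence $Q_nx\to x$ on $\overline{R(T)}=N(A)^\perp$, which gives convergence for $b\in R(A)$. If $b\in V$, then $P_{X_n}b\in V\cap X_n\subset R(A_{X_n})^\perp$, and $\bar x_n^*=0=x^*$. □

If $T+T^*$ is positive plus compact, the Schwarz inequality for its positive summand shows that

$$y_n\to0\text{ weakly and }(Ty_n,y_n)\to0\quad\text{imply}\quad (T+T^*)y_n\to0. \tag{9}$$

LEMMA 2. *Let $T$ be essentially semidefinite and of infinite rank. Then $P_VT$ is compact. If $V_1$ is a closed subspace of $V$ and $T'$ is the compression of $T$ to $V_1^\perp$, then $\Sigma(T')=\Sigma(T)$. If also $d(T)<1$, then $d(T')=d(T)$.*

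*Proof.* After a rotation (9) applies, and gives $T^*y_n\to0$ for every weakly null sequence in $V$. So $P_VT$ is compact, and $T$ is a compact perturbation of $0\oplus T'$. Thus $\Sigma(T)=\Sigma(T')$. Moreover $m(I-zT)$ equals $m(I-zT')$ if $\dim V_1<\infty$, and $\min\{1,m(I-zT')\}$ otherwise. □

**3. A Lower Bound for the Galerkin Constants.** Square matrices have index zero. A negative index of $I-zT$ therefore forces spurious approximate null vectors on its compressions, and these limit the accuracy of the method.

THEOREM 1. (*Necessary condition for stability.*) *Let $\{X_n\}$ be a scheme with $\liminf\kappa(X_n)\le\gamma$, where $1\le\gamma<\infty$. Suppose that all $A_{X_n}$ are nonsingular, or that $A$ is essentially semidefinite. Then*

$$\delta^2\le1-\gamma^{-2}.$$

*Proof.* Passing to a subsequence, assume $\limsup\kappa(X_n)\le\gamma$. Write $P_n=P_{X_n}$ and $T_n=T_{X_n}$. Fix $z\in\Sigma(T)$, and put $B=I-zT$ and $k=\dim N(B)$.

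There is a $(k+1)$-dimensional subspace of $N(B^*)$, on which $P_nB^*P_n\to0$. Hence $k+1$ singular values of the square matrix $B_{X_n}$ tend to zero. For large $n$ we can therefore choose unit vectors $x_n\in X_n$, orthogonal to $N(B)$, with

$$x_n-zT_nx_n\to0. \tag{10}$$

Every weak cluster point of $\{x_n\}$ lies in $N(B)\cap N(B)^\perp$. So $x_n\to0$ weakly.

Let $u_n$ be the orthogonal projection of $x_n$ onto $N(T_n)$. We claim that $u_n\to0$. Only the essentially semidefinite case needs proof, and we may assume (9). Take any subsequence along which $u_n\to u$ weakly. Since $P_nTu_n=0$, we have $Tu=0$ and

$$(T(u_n-u),u_n-u)=-(Tu_n,u)\to0.$$

Then

$$\begin{aligned}
\|u_n\|^2=(x_n,u_n)&=z(Tx_n,u_n)+o(1), &&\text{by (10)}\\
&=z(x_n,T^*(u_n-u))+o(1), &&\text{since }x_n\to0\text{ weakly}\\
&=-z(x_n,Tu_n)+o(1), &&\text{by (9)}\\
&=o(1), &&\text{since }Tu_n\perp X_n.
\end{aligned}$$

This proves the claim. Applying (6) to $x_n-u_n$ and using (10), we obtain

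$$(zTx_n,x_n)\to1,\qquad \limsup\|zTx_n\|\le\gamma. \tag{11}$$

Put $s=(1-\gamma^{-2})^{1/2}$. Expanding $\|x_n-\gamma^{-2}zTx_n\|^2$ and using (11) gives

$$m(I-\gamma^{-2}zT)\le s\qquad\text{for every }z\in\Sigma(T). \tag{12}$$

Suppose that $m(I-z_0T)>s$ for some $z_0\in\Sigma(T)$. Since $I-\gamma^2z_0T=\gamma^2(I-z_0T-s^2I)$ and $s^2\le s$, (5) shows that $\gamma^2z_0\in\Sigma(T)$. This contradicts (12) at $z=\gamma^2z_0$. □

**4. Separating the Large and Small Parts of an Operator.** The spectral subspace for the large eigenvalues of a nonnormal matrix may contain vectors which the matrix almost annihilates. We show that a small relative perturbation removes this defect, with bounds independent of the dimension and of the norm of the matrix.

The proof maximizes a determinantal quantity, in the spirit of rank-revealing factorizations [11], and uses the classical Bernstein–Walsh growth argument. Colbrook [5] applies Jensen's formula to rank-one perturbations for a different purpose, with bounds that depend on the dimension.

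LEMMA 3. *Let $B$ be a complex square matrix, $0<\epsilon\le1$ and $t>0$. There are a matrix $K$ with $\|K\|\le\epsilon$ and an invariant subspace $X$ of $C=(I+K)B$ such that*

$$\|Cx\|\ge\frac{\epsilon t}{3}\|x\|\quad(x\in X),\qquad \|P_X^\perp C\|\le\frac{2t}{\epsilon}.$$

*Proof.* By scaling, take $t=1$. For a polynomial $p(\zeta)=c\prod(\zeta-\lambda_j)$, the Mahler measure is

$$\mathcal M(p)=\exp\frac1{2\pi}\int_0^{2\pi}\log|p(e^{i\varphi})|\,d\varphi=|c|\prod\max\{1,|\lambda_j|\}.$$

It is multiplicative, and continuous on polynomials of bounded degree. It dominates the moduli of the highest and the lowest nonzero coefficients. Let $\chi_C$ denote the characteristic polynomial of $C$, and put $\mu(K)=\mathcal M(\chi_{(I+K)B})$. Choose $K$ to maximize $\mu$ on the ball $\|K\|\le\epsilon$.

We first show that

$$\mu(K+R)\le(1+\|R\|/\epsilon)\,\mu(K)\qquad\text{whenever }\operatorname{rank}R=1. \tag{13}$$

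We may assume that $s_1=\|K+R\|>\epsilon$. The other singular values of $K+R$ are at most $\epsilon$. So the singular value decomposition gives $K+R=K_0+s_1uv^*$, where $\|K_0+suv^*\|\le\epsilon$ for $|s|\le\epsilon$. The characteristic polynomial of $(I+K_0+suv^*)B$ has the form $p+sq$. The function $w\mapsto\log\mathcal M(wp+q)$ is subharmonic, and is at most $\log(\mu(K)/\epsilon)$ on the circle $|w|=1/\epsilon$. The maximum principle at $w=1/s_1$ gives $\mu(K+R)\le s_1\mu(K)/\epsilon$, and (13) follows.

Put $L=1+1/\epsilon$. For arbitrary unit vectors $u,v$ and $s\in\mathbb C$, take $R=suv^*(I+K)$ in (13). Then

$$\mathcal M(\chi_{(I+suv^*)C})\le(1+L|s|)\,\mathcal M(\chi_C). \tag{14}$$

Let $X$ be the spectral subspace of $C$ for the eigenvalues with $|\lambda|>1$. Let $C_1=C|_X$, let $C_2$ be the compression of $C$ to $X^\perp$, and put $\chi_j=\chi_{C_j}$. Thus $\mathcal M(\chi_1)=|\det C_1|$ and $\mathcal M(\chi_2)=1$.

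If $u$ and $v$ both lie in the space of $C_j$, then $(I+suv^*)C$ is still block triangular, and the other block cancels from (14). The characteristic polynomial of $(I+suv^*)C_j$ is $\chi_j(1-sg_j)$, where $g_j(\zeta)=(C_j(\zeta I-C_j)^{-1}u,v)$. With $\alpha=-1/s$, (14) becomes

$$\mathcal M\big(\chi_j\,(\alpha+g_j)\big)\le(|\alpha|+L)\,\mathcal M(\chi_j). \tag{15}$$

By continuity this also holds for $\alpha=0$.

Take $j=2$ and $\alpha=0$. If $(C_2u,v)\neq0$, it is the highest coefficient of $\chi_2g_2$. Hence $\|P_X^\perp C\|=\|C_2\|\le L\le2/\epsilon$.

Take $j=1$ and $\alpha=(u,v)$. Then $\alpha+g_1(\zeta)=\zeta((\zeta I-C_1)^{-1}u,v)$. The polynomial in (15) has no constant term, and its coefficient of $\zeta$ has modulus $|\det C_1|\,|(C_1^{-1}u,v)|$. Hence $\|C_1^{-1}\|\le1+L\le3/\epsilon$. □

Because the bounds do not depend on the dimension, they pass to quasitriangular operators.

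LEMMA 4. *Let $S$ be quasitriangular, $E$ a finite dimensional subspace, $0<\epsilon\le1/4$ and $t>0$. There are a finite rank operator $K$ with $\|K\|\le2\epsilon$ and a finite dimensional $X$ such that $C=(I+K)S$ satisfies $CX=X$ and*

$$\|Cx\|\ge\frac{\epsilon t}3\|x\|\quad(x\in X),\qquad \operatorname{dist}(Ch,X)\le\frac{3t}\epsilon\|h\|\quad(h\in E). \tag{16}$$

*Proof.* Choose a finite dimensional $Y\supset E$ with $\|P_Y^\perp SP_Y\|<\eta$. Lemma 3, applied to $S_Y$, gives $K_0$, $C_0=(I+K_0)S_Y$ and $X\subset Y$. Extend $K_0$ by zero on $Y^\perp$, and put

$$K_1=-P_Y^\perp S(C_0|_X)^{-1}P_X,\qquad I+K=(I+K_1)(I+K_0).$$

For $y\in Y$ we have $(I+K_0)Sy=C_0y+P_Y^\perp Sy$. Hence $C=C_0$ on $X$, and $\|Cy-C_0y\|\le(\eta+2\|S\|\|K_1\|)\|y\|$ on $Y$. Since $\|K_1\|\le3\eta/(\epsilon t)$, all assertions hold for small $\eta$. □

**5. Triangular Factorization and the Best Constant.** We first remove the negative indices at relative cost $d(T)$. The device of turning approximate eigenvectors into exact ones is familiar in operator approximation, e.g. [13].

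LEMMA 5. *If $d(T)<\theta<1$, then $T=WS$, where $S$ is quasitriangular, $\|W-I\|<\theta$ and $\|W-I\|_e\le d(T)$.*

*Proof.* Write $d=d(T)$ and $\Lambda=\{z:m(I-zT)\le d\}$, so that $\Sigma(T)\subset\Lambda$. If $\Lambda$ is empty, take $W=I$. Otherwise let $\{z_j\}$ be a dense sequence in $\Lambda$ in which each term recurs infinitely often, and fix $0<\eta<\theta-d$.

Choose orthonormal vectors $x_j$ such that the vectors $y_j=(I-z_jT)x_j$ are mutually orthogonal and $\|y_j\|\le d+\eta/j$. This can be done recursively, because each step imposes only finitely many orthogonality conditions on $x_j$. Put $W=I-\sum y_jx_j^*$. Then $\|W-I\|<\theta$ and $\|W-I\|_e\le d$.

Since $(W-z_jT)x_j=0$, we have $m(W-zT)=0$ at every $z_j$, and by continuity on all of $\Lambda$. For $z\notin\Lambda$, (5) gives $\operatorname{ind}(W-zT)=\operatorname{ind}(I-zT)\ge0$. Hence $\Sigma(W^{-1}T)$ is empty, and (I) applies. □

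THEOREM 2. (*Triangular factorization.*) *Let $T$ have dense range, and let $d(T)<\theta<1$. Then*

$$T=W\Delta,\qquad\|W-I\|<\theta,\qquad\|W-I\|_e\le d(T),$$

*where $\Delta$ is upper triangular with nonzero diagonal entries in some orthonormal basis $e_1,e_2,\dots$ of $H$.*

*Proof.* Write $T=W_0S$ by Lemma 5. Then $S$ has dense range. Let $\{f_k\}$ be dense in the unit sphere, and let $0<\epsilon_k\le1/4$ have a small sum. Starting from $S_0=S$ and $Y_0=\{0\}$, we construct increasing finite dimensional spaces $Y_k$ and operators $S_k=(I+K_k)S_{k-1}$, with $K_k$ of finite rank, such that

$$\|K_k\|\le2\epsilon_k,\quad S_k=S_{k-1}\text{ on }Y_{k-1},\quad S_kY_k=Y_k,\quad\operatorname{dist}(f_k,Y_k)\le6\epsilon_k. \tag{17}$$

Let $S'$ be the compression of $S_{k-1}$ to $Y_{k-1}^\perp$. It has dense range, because $Y_{k-1}$ is invariant. It is quasitriangular, because $d(S')=d(S)=0$. Put $f=P_{Y_{k-1}}^\perp f_k$. Choose $h$ with $\|f-S'h\|\le\epsilon_k$, and then $t>0$ with $3t\|h\|\le\epsilon_k^2$. Lemma 4, applied to $S'$ with $E=\mathbb Ch$ and $\epsilon=\epsilon_k$, gives $K_k$ and $X$ with

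$$\operatorname{dist}(f,X)\le\epsilon_k+\|K_kS'h\|+\epsilon_k\le6\epsilon_k.$$

Extend $K_k$ by zero on $Y_{k-1}$ and put $Y_k=Y_{k-1}\oplus X$. On $Y_k$ the operator $S_k$ is block triangular with invertible diagonal blocks. So (17) holds.

The products $(I+K_k)\cdots(I+K_1)$ converge in norm to an operator $G$, where $G-I$ is compact and as small as we please. The operator $\Delta=GS$ maps each $Y_k$ onto itself, and $\bigcup Y_k$ is dense. Schur's theorem, applied to the compressions of $\Delta$ to the spaces $Y_k\ominus Y_{k-1}$, gives the basis. Take $W=W_0G^{-1}$. □

THEOREM 3. (*The best constant.*) *Let $A$ be injective.*

(a) *If $\delta\ge1$, then $\kappa(X_n)\to\infty$ for every scheme with nonsingular $A_{X_n}$.*

(b) *If $\delta<1$, every such scheme has $\liminf\kappa(X_n)\ge(1-\delta^2)^{-1/2}$. Moreover, there is an orthonormal basis such that, with $X_n=\operatorname{span}\{e_1,\dots,e_n\}$, all $A_{X_n}$ are nonsingular and*

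$$\lim_{n\to\infty}\kappa(X_n)=(1-\delta^2)^{-1/2}.$$

*Proof.* The lower bounds follow from Theorem 1. Let $\delta<1$. Since $T$ has dense range, Theorem 2 gives a basis with $TX_n=WX_n$. By (8),

$$\sigma(X_n)\le\|P_{WX_n}^\perp(W-I)\|<\theta<1. \tag{18}$$

As $T$ is injective on $X_n$, it follows that $T_{X_n}$ is nonsingular. Since $P_{WX_n}^\perp\to0$ strongly, (18) also gives $\limsup\sigma(X_n)\le\|W-I\|_e\le\delta$. Now apply (7). □

COROLLARY 1. *An injective operator $A$ has an orthonormal basis in which the equations* (2) *are nonsingular and* (3) *holds with $\kappa_n\to1$ if and only if $A^*$ is quasitriangular. Every injective compact operator has such a basis.*

*Proof.* Use Theorem 3 and (I). For compact $A$, every $I-zA^*$ has index zero. □

*Remark 1.* For a compact $T$ with dense range, Theorem 2 gives a compact $K$ of arbitrarily small norm such that the root vectors of $(I+K)T$ are complete. No condition on the singular values of $T$ is needed.

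*Example 1.* Let $A$ be a Toeplitz operator on $l_2$ with continuous symbol $a$, and let $\Gamma$ be the curve traced by $a$. The operator is essentially normal with essential spectrum $\Gamma$, and $\operatorname{ind}(A-\lambda I)$ is minus the winding number of $\Gamma$ about $\lambda$. Hence

$$\delta=\sup\{\operatorname{dist}(\lambda,\Gamma)/|\lambda|:\ \lambda\ne0,\ \Gamma\text{ winds negatively about }\lambda\}.$$

For $(Ax)_i=cx_i-x_{i+1}$ with $c\ge1$, this gives

$$\delta=\sup_{|w|<1}\frac{1-|w|}{|c-w|}=\frac1c.$$

For $c>1$ the best constant is therefore $c/\sqrt{c^2-1}$.

**6. Existence of a Convergent Scheme.** We now allow $A$ to be arbitrary and the equations (2) to be singular or inconsistent. By Lemma 1, it suffices to construct adapted subspaces with bounded $\kappa$. In the first case, singular approximate equations make the size of $\delta$ irrelevant.

PROPOSITION 1. *If $0\in\operatorname{int}W_e(A)$, there is an orthonormal basis whose initial spans $X_n$ are adapted and satisfy $\sup\kappa(X_n)<\infty$.*

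*Proof.* Take $\|T\|=1$, and put $H_1=V^\perp$ and $P_1=P_{H_1}$. We claim that there is an $r\in(0,1]$ such that every finite dimensional $E$ admits orthonormal vectors $w,u\perp E$ with

$$w\in H_1,\qquad(Tu,u)=(Tu,w)=0,\qquad|(Tw,u)|\ge r, \tag{19}$$

and such that either always $u\in V$, or always $u\in H_1$ and $\|P_1Tu\|\ge r$.

If $P_VT$ is not compact, take $2r=\|P_VT\|_e$ and choose unit vectors $w\in H_1\cap E^\perp$ and $u\in V\cap E^\perp$ with $|(Tw,u)|\ge r$. If $P_VT$ is compact, then $T_{H_1}$ is not essentially semidefinite. So some disc $|\lambda|\le r$ lies in the interior of $W_e(T_{H_1})$. By convexity, it lies in the numerical range of every compression of $T_{H_1}$ to a closed subspace of finite codimension. Choosing three vectors successively, we find a subspace of $H_1\cap E^\perp$ on which $T$ compresses to $r\operatorname{diag}(1,\omega,\omega^2)$, where $\omega=e^{2\pi i/3}$. In another orthonormal basis this is $r$ times the cyclic permutation $w\mapsto u\mapsto u'\mapsto w$. The claim follows.

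Call an adapted finite dimensional $X$ a *stage* if $\kappa(X)\le7/r$ and $\|P_1Tf\|\ge r\|f\|$ for all $f\in F:=N(T_X)\cap H_1$. The zero space is a stage. Given a stage $X$ and $e\in H$, we shall reach a new stage by adjoining one vector at a time.

Let $\hat X$ be an adapted finite dimensional space containing $X+TX+\mathbb Ce$, and put $Y=(\hat X\cap H_1)\ominus(X\cap H_1)$. Then $P_1TF\subset Y$. Choose orthonormal bases $f_1,\dots,f_p$ of $F$ and $y_1,\dots,y_q$ of $Y$ with $P_1Tf_i=s_iy_i$ and $s_i\ge r$. For $i=1,\dots,q$, choose a pair $w_i,u_i$ as in the claim, orthogonal to

$$E_i+TE_i+T^*E_i+T^*P_1TE_i,$$

where $E_i$ is spanned by $\hat X$ and the earlier pairs. Put $v_i=(y_i+w_i)/\sqrt2$. Adjoin to $X$ first $u_1,\dots,u_q$, then $v_1,\dots,v_q$, and finally an orthonormal basis of $(\hat X\cap V)\ominus(X\cap V)$. Every resulting space $X'$ is adapted.

While the $u_i$ are being adjoined, $T_{X'}=T_X\oplus0$, and $\kappa$ does not change. Now let $X'$ be a later space, to which $v_1,\dots,v_k$ have been adjoined. Then $N(T_{X'})$ contains $X'\cap V$, all $u_i$, and the $f_i$ with $i>k$. Hence every $x\in X'\ominus N(T_{X'})$ has the form

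$$x=a+f+v,\quad a\in X\ominus N(T_X),\quad f\in\operatorname{span}\{f_i\}_{i\le\min(k,p)},\quad v\in\operatorname{span}\{v_i\}_{i\le k}. \tag{20}$$

For any $x$ of this form, put $\rho=\|T_{X'}x\|$. Projecting $Tx$ in turn onto the span of the $u_i$, onto $X$, and onto the span of $v_1,\dots,v_k$, we obtain

$$\|v\|\le\frac{2\rho}r,\qquad\|T_Xa\|\le\rho+\|v\|,\qquad\frac r{\sqrt2}\|f\|\le\rho+\|Ta\|+\|v\|.$$

Since $\|Ta\|\le(7/r)\|T_Xa\|$, these give $\kappa(X')\le57/r^3$.

The last space $X''$ satisfies $\|P_{X''}y\|\ge\|y\|/\sqrt2$ for all $y\in\hat X$. As $T(a+f)\in\hat X$, for this space we get the better estimate

$$\|Tx\|\le\sqrt2(\rho+\|v\|)+\|v\|\le7\rho/r.$$

The vectors (20) lie in $H_1$, so $T_{X''}$ annihilates none of them except zero. Thus $N(T_{X''})\cap H_1$ is zero if the $u_i$ lie in $V$, and is their span otherwise. In the latter case the vectors $P_1Tu_i$ are orthogonal and have norm at least $r$. Hence $X''$ is a stage. Since $P_X^\perp e\in\hat X$, we also have $\operatorname{dist}(e,X'')\le\operatorname{dist}(e,X)/\sqrt2$.

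Repeat the construction, letting $e$ visit each point of a countable dense set infinitely often. □

For essentially semidefinite operators, the construction depends on the relative position of the two null spaces. Let $J=P_V|_U:U\to V$. Then

$$N(J)=N(A)\cap\overline{R(A)},\qquad N(J^*)=N(A^*)\cap\overline{R(A^*)}.$$

PROPOSITION 2. *Let $A$ be essentially semidefinite and of infinite rank, with $\delta<1$. Suppose that $\dim N(J)\le\dim N(J^*)$ or that $R(J)$ is not closed. Then the conclusion of Proposition* 1 *holds.*

*Proof.* Fix $\theta\in(\delta,1)$, and suppose first that $J$ is injective. The compression $T'$ of $T$ to $V^\perp$ has the injective adjoint $A|_{V^\perp}$, and $d(T')=\delta$ by Lemma 2. Let $\{e_k\}$ be the basis of $V^\perp$ given for $T'$ by Theorem 2. Take an orthonormal basis of $V$ whose linear span contains every $P_VTe_k$. Merge the two bases so that $P_VTe_k$ lies in the span of the vectors preceding $e_k$. Each initial span $X$ then contains $P_VTX$, and (18) for $T'$ gives $\sigma(X)\le\theta$.

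In general there is a compact $J_1:U\to V$, of arbitrarily small norm, such that $J+J_1$ is injective. Indeed, it suffices that $J_1$ vanish on $U\ominus N(J)$ and map $N(J)$ injectively into a linear subspace meeting $R(J)$ only in zero. Under the first hypothesis use $N(J^*)$. Under the second, take $J_1=\Omega JJ_2$ on $N(J)$, where $\Omega$ comes from (III) and $J_2:N(J)\to U\ominus N(J)$ is compact and injective.

Put $G=I+J_1P_U$ and $\tilde A=AG^{-1}$. This is a compact perturbation of $A$ with the same range, and its null space $GU$ meets $V^\perp$ only in zero. Apply the first part to $\tilde A$. Since $T=G^*\tilde A^*$, the resulting spaces satisfy

$$\sigma(X)\le\frac{\theta+\|J_1\|}{1-\|J_1\|}$$

with respect to $T$. For small $J_1$ this is less than one, and (7) applies. □

In the remaining case we use both estimates in (16) at the same value of $t$.

LEMMA 6. *Suppose that $d(T)<1$, that $V=N(T)$ is finite dimensional and orthogonal to $U=N(T^*)$, and that $\dim V\le\dim U$. There is a constant $c$ such that every finite dimensional $F$ lies in a finite dimensional $X$ with $\kappa(X)\le c$.*

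*Proof.* Fix $\theta\in(d(T),1)$. The small number $\epsilon$, the constants in $O(\epsilon)$, and the various constants $c$ will depend only on $\theta$.

*Absorbing $F$.* Write $U=U_0\oplus U_1$ orthogonally, with $\dim U_0=\dim V$. Put

$$F_0=V+U_0+P_{U_1}^\perp F,\qquad D=F_0+TF_0\subset U_1^\perp.$$

The subspaces $TF_0\oplus U_0$ and $F_0$ of $D$ have equal dimensions. Let $\Omega$ be a unitary operator which maps the first onto the second and is the identity on $D^\perp$. Then $F_0$ is invariant under $\Omega T$. Let $T'$ be the compression of $\Omega T$ to $F_0^\perp$. The space $F_0+\Omega R(T)=\Omega(R(T)+U_0)$ is dense in $U_1^\perp$, so $N(T'^*)=U_1$. Also $d(T')=d(T)$. Write $T'=WS$ by Lemma 5.

*Choice of $X$.* For $g\in F_0^\perp$ put $u(g)=(W_{U_1})^{-1}P_{U_1}Wg\in U_1$. Then $\|u(g)\|\le2\|g\|/(1-\theta)$. Moreover $W(g-u(g))\perp U_1$, so $g-u(g)\in\overline{R(S)}$. Hence there is a linear map $h$ on $D\ominus F_0$ with

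$$\|g-u(g)-Sh(g)\|\le\epsilon\|g\|. \tag{21}$$

Let $U'=P_{U_1}F+u(D\ominus F_0)$. Apply Lemma 4 to $S$ with $E=U'+h(D\ominus F_0)$. It gives $C=(I+K)S$ and a space $Y=CY$. Put

$$X=F_0+Y+U'\supset F,\qquad Z=(F_0\ominus V)\oplus Y.$$

We show that, for sufficiently small $t$,

$$\|Tz\|\le c\|T_Xz\|,\qquad t\|z\|\le c\|Tz\|\qquad(z\in Z), \tag{22}$$

$$\operatorname{dist}(Tx,TZ)\le ct\|x\|\qquad(x\in X). \tag{23}$$

*Proof of* (22). We have $T'=W(I+K)^{-1}C$, where $\|W(I+K)^{-1}-I\|\le\theta_1=\theta+O(\epsilon)$. By (8),

$$\|P_Y^\perp P_{T'Y}\|=\|P_{T'Y}^\perp P_Y\|\le\theta_1. \tag{24}$$

By (21) and (16), $\operatorname{dist}(g,X)=O(\epsilon)\|g\|$ on $D$ when $t$ is small. Since $R(\Omega-I)\subset D$, this gives $\|P_X^\perp(\Omega-I)\|=O(\epsilon)$.

Let $z=f+y$, with $f\in F_0\ominus V$ and $y\in Y$. Then $P_{F_0}^\perp\Omega Tz=T'y$, so $\|T'y\|\le\|Tz\|$. By (24),

$$\|P_X^\perp Tz\|\le(\theta_1+O(\epsilon))\|Tz\|.$$

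Fix $\epsilon$ so that this coefficient is less than one. The first inequality in (22) follows.

Next, (16) gives $t\|y\|\le c\|T'y\|\le c\|Tz\|$. The space $F_0\ominus V$ is finite dimensional and lies in $\overline{R(T^*)}$. Approximating a basis of it by vectors of $R(T^*)$ gives a $\beta>0$, independent of $t$, with $\|f\|\le\frac12\|z\|+\beta\|Tz\|$. Thus $\|z\|\le2\|y\|+2\beta\|Tz\|$, and the second inequality holds for $t\le1/\beta$.

*Proof of* (23). Write $x=f+y+u$, with $f\in F_0$, $y\in Y$ and $u\in U'$. Since $T'Y\perp U_1$, (24) gives $|(y,u)|\le\theta_1\|y\|\|u\|$. Hence $\|u\|\le c\|y+u\|\le c\|x\|$. By (16) there is a $y'\in Y$ with $\|T'(u-y')\|\le ct\|u\|$. Therefore

$$\begin{aligned}
\operatorname{dist}(Tx,TZ)&\le\operatorname{dist}(T(u-y'),TF_0)\\
&=\operatorname{dist}(T(u-y'),TF_0\oplus U_0), &&\text{since }U_0\perp R(T)\\
&=\|T'(u-y')\|\le ct\|x\|, &&\text{by the choice of }\Omega.
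\end{aligned}$$

*Conclusion.* The adjoint of $T_X$ vanishes on $U_0\oplus U'$. Thus

$$\operatorname{rank}T_X\le\dim X-\dim V-\dim U'\le\dim Z.$$

By (22), $T_X$ is injective on $Z$, and so $T_XZ=T_XX$. Let $x\in X\ominus N(T_X)$ and $\rho=\|T_Xx\|$. Choose $z\in Z$ with $T_Xz=T_Xx$. Then $\|x\|\le\|z\|\le c\rho/t$, by (22). By (23) there is a $z'\in Z$ with $\|Tx-Tz'\|\le c\rho$. Finally $\|Tz'\|\le c\|T_Xz'\|\le c\rho$, and hence $\|Tx\|\le c\rho$. □

THEOREM 4. (*Existence of a convergent scheme.*) *A bounded operator $A$ on $H$ has a convergent scheme if and only if*

$$0\in\operatorname{int}W_e(A)\qquad\text{or}\qquad\delta<1. \tag{25}$$

*If* (25) *fails, then for every scheme there is a $b\in R(A)$ for which $\{\bar x_n^*\}$ is unbounded. If* (25) *holds, the convergent scheme can be chosen increasing and adapted. If, in addition to* (25), *either $0\in\operatorname{int}W_e(A)$ or*

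$$\dim\big(N(A)\cap\overline{R(A)}\big)\le\dim\big(N(A^*)\cap\overline{R(A^*)}\big), \tag{26}$$

*it can be chosen to consist of all the initial spans of an orthonormal basis.*

*Proof.* If (25) fails, apply Theorem 1 and Lemma 1.

Suppose that (25) holds. If $A$ has finite rank, take an orthonormal basis of vectors from $V$ and $V^\perp$ whose linear span contains $V^\perp+R(T)$. Then $\sigma(X_n)=0$ for large $n$. By Lemma 1 and Propositions 1 and 2, only one case remains: $A$ is essentially semidefinite and of infinite rank, $\delta<1$, the space $V_1=R(J)$ is closed, and $V_2=N(J^*)=V\ominus V_1$ has finite dimension less than $\dim N(J)$.

Since $J$ has a bounded right inverse on $V_1$, there is a bounded $L:V_1\to V^\perp$ with $v-Lv\in U$. Let $T'$ be the compression of $T$ to $V_1^\perp$. Then

$$(Tx,v)=(T'x,Lv)\qquad(x\in V_1^\perp,\ v\in V_1). \tag{27}$$

Hence $\|Tx\|\le(1+\|L\|)\|T'x\|$ on $V_1^\perp$, and $N(T')=V_2$. Also $N(T'^*)=U\cap V_1^\perp=N(J)$, which is orthogonal to $V_2$, and $d(T')=\delta$ by Lemma 2. So Lemma 6 applies to $T'$.

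Choose increasing finite dimensional spaces $X_n^0\subset V_1$ with union dense in $V_1$. By Lemma 6 there are increasing finite dimensional spaces $X_n'\subset V_1^\perp$, with union dense in $V_1^\perp$, which contain $V_2+LX_n^0$ and satisfy $\kappa(X_n')\le c$ with respect to $T'$. The spaces $X_n=X_n^0\oplus X_n'$ are adapted. By (27),

$$N(T_{X_n})=X_n^0\oplus N(T'_{X_n'}).$$

Now (6) gives $\kappa(X_n)\le(1+\|L\|)c$, and Lemma 1 completes the proof. □

*Remark 2.* Condition (26) holds for every injective operator. It also holds when $R(A)$ is a topological complement of $N(A)$, as is assumed in [17, Section 6]. In the last case of the proof the dimensions of the $X_n$ may jump, and we do not know whether steps of dimension one are always possible there.

COROLLARY 2. *Every compact operator on $H$, and every operator on $H$ with closed range, has a convergent scheme.*

*Proof.* For compact $A$ we have $\delta=0$. It remains to consider an essentially semidefinite $A$ of infinite rank with closed range. After a rotation, $T+T^*$ is positive plus compact. Let $T'$ be the compression of $T$ to $V^\perp$. Since $P_VT$ is compact, $m(T')>0$. Also $m(T'+sI)\ge s$ for $s>0$, so $\operatorname{ind}T'=0$ by (5). Hence $\Sigma(T)=\Sigma(T')$ is bounded.

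For any scheme, the vectors in (10) now satisfy (11) with one finite $\gamma$ for all $z\in\Sigma(T)$. The last paragraph of the proof of Theorem 1 gives $\delta<1$. □

*Example 2.* In $L_2[0,1]$ consider the two equations

$$\int_0^sx(\xi)\,d\xi=b(s),\qquad\qquad\frac1s\int_0^sx(\xi)\,d\xi=b(s).$$

Both operators are bounded and injective, with dense range. The first is compact. By Corollary 1, it has an orthonormal basis in which the Galerkin error is at most $1+o(1)$ times the error of best approximation, uniformly over all solutions.

The second is Hardy's averaging operator. By Brown, Halmos and Shields [3], $I-A^*$ is a unilateral shift of multiplicity one. Thus $A$ is unitarily equivalent to the operator of Example 1 with $c=1$. Here $\delta=1$, and $W_e(A)$ lies in the disc $|\lambda-1|\le1$, so (25) fails. Whatever scheme is used for this equation, there is a consistent right-hand side for which the Galerkin solutions are unbounded.
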